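# Minimax Regret under Adversarial Corruptions for Every Model Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual decision making over $K$ rounds, with adversarial decision sets and feedback corrupted by a total amount $C$. Optimal rates are known for linear rewards, and upper bounds are known for classes of small eluder dimension. We characterize the minimax regret of every finite model class $\mathcal M$, for both the strong and the weak adversary. The upper and lower bounds use the same complexity measure. The usual $\log|\mathcal M|$ gap appears in its noise argument, while its corruption argument is matched up to an absolute constant. For the strong adversary and small decision sets, the measure reduces to a gap-weighted eluder sequence, so for every class such sequences are the only obstruction to robustness. For the weak adversary no eluder condition is needed: for $\sqrt K$-learnable classes, an unknown amount of corruption has the same price per unit, up to a constant, as misspecification on a fixed decision set. All upper bounds use one estimator, a tournament of clipped tests.

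## 1 Introduction

This paper concerns sequential decision making when an adversary tampers with the feedback. In each round an agent sees a decision set, picks an action, and receives an observation whose law may have been altered. A *strong* adversary pays only for the alteration at the chosen action. A *weak* adversary pays for the largest alteration in the decision set. The total payment $C$ is the corruption level.

Lykouris et al. (2018) introduced the problem for multi-armed bandits, and Gupta et al. (2019) showed that $C$ can enter the regret additively. He et al. (2022) settled the strong adversary for linear contextual bandits. Their CW-OFUL algorithm has regret $\tilde O(d\sqrt K+dC)$, whose second term matches the lower bound of Bogunovic et al. (2021). This leads to a broader question:

> *Given an arbitrary model class, what determines the price of corruption?*

Write $L$ for the logarithm of the class size. Ye et al. (2023) extended the CW-OFUL weights to nonlinear classes and obtained $\tilde O(\sqrt{d_EKL}+d_EC)$, where $d_E$ is an eluder dimension. Ye et al. (2024) gave a model-based analogue for reinforcement learning. However, many easy classes have a huge eluder dimension. Regression-based methods avoid that dimension but pay $\sqrt{CK}$ (Qin and Zhang, 2026). The lower bounds in this literature concern particular classes, so they do not say which behavior is correct for a given class.

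Our contributions are the following.

- **A characterization.** We define the *eluding value* of a class and show that it bounds the minimax regret from both sides, for either adversary (Theorem 4.3). For the strong adversary with $C\ge\sqrt{KL}$, only absolute constants and an additive $O(C)$ separate the bounds (Corollary 4.4).
- **Strong corruption.** With at most $A$ actions per decision set, the characterization reduces to an explicit eluder-type sequence, up to factors of $A$ and logarithms (Theorem 4.7). We also show that the eluder dimension need only multiply $C$. The $\sqrt K$ term is governed by a decision-estimation constant $\Gamma$ (Theorem 4.9).
- **Weak corruption.** Suppose a class tolerates misspecification $\varepsilon$ at a cost of $\kappa\varepsilon$ per round on each fixed decision set. Then it tolerates unknown weak corruption with adversarial decision sets at a cost of $O(\kappa C)$. One can always take $\kappa=O(\sqrt\Gamma)$ (Theorem 4.12).

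The results are information-theoretic. Our algorithms enumerate the class.

**Table 1.** Regret bounds, without logarithmic factors in $K$.

| Result | Class | Adversary | Regret | $C$ |
|---|---|---|---|---|
| He et al. (2022) | linear | strong | $d\sqrt K+dC$ | known |
| Ye et al. (2023) | low eluder dimension | strong | $\sqrt{d_EKL}+d_EC$ | known |
| Liu et al. (2024) | linear, fixed set | weak | $d\sqrt K+\sqrt d\,C$ | known |
| Theorem 4.3 | any | both | eluding value, upper and lower | known |
| Theorem 4.9 | any | strong | $\sqrt{\Gamma KL}+d_EC$ | known |
| Theorem 4.12 | any | weak | $\sqrt{\Gamma KL}+\sqrt\Gamma\,C$ | unknown |

### 1.1 Additional Related Work

**General decision making.** Foster et al. (2021, 2023) characterized uncorrupted regret by the decision-estimation coefficient, up to an estimation term such as $\log|\mathcal M|$. We follow them in separating estimation from exploration, and in proving lower bounds by running an algorithm against a reference model. Chen and Rakhlin (2025) extended that theory to several changing environments, including Huber contamination at a fixed rate. The eluder dimension is due to Russo and Van Roy (2013). Jia et al. (2024) showed that it also arises in variance-dependent regret.

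**Corruption and misspecification.** Foster et al. (2020) gave algorithms that adapt to misspecification. Wei et al. (2022) used model selection to handle unknown weak corruption. Liu et al. (2024) separated the two adversaries for linear bandits, and derived misspecification guarantees from corruption guarantees. Our Theorem 4.12 goes in the opposite direction.

**Robust testing.** Clipped likelihood tests go back to Huber (1965). Baraud and Birgé (2020) built posterior distributions from robust pairwise tests. Our estimator is a sequential relative of these constructions.

**Notation.** $\mathcal P(\mathcal D)$ is the set of distributions on $\mathcal D$, and $\mathbb E_p$ averages over $x\sim p$. We write $\mathrm{TV}$ for total variation distance, $u_+=\max\{u,0\}$, and $\langle\phi,P\rangle=\sum_o\phi(o)P(o)$. The notation $O(\cdot)$ hides absolute constants only.

## 2 Preliminaries

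**Contextual decision making with corruption.** Let $\mathcal X$ and $\mathcal O$ be finite sets of actions and observations. No bound depends on their sizes. Each observation carries a reward in $[0,1]$. A *model* $M$ assigns to each action $x$ a law $M(x)$ on $\mathcal O$, with mean reward $f^M(x)$. We write $\mathrm{TV}(M,N)$ for the function $x\mapsto\mathrm{TV}(M(x),N(x))$, and likewise for other divergences. Note that $|f^M-f^N|\le \mathrm{TV}(M,N)$.

The agent knows a finite class $\mathcal M$ containing the true model $M^*$, and a family $\mathfrak D$ of nonempty subsets of $\mathcal X$. In round $k$, the environment uses $M^*$ and the history to choose $\mathcal D_k\in\mathfrak D$ and an arbitrary hidden model $\tilde M_k$. The agent sees $\mathcal D_k$, draws $x_k\in\mathcal D_k$, and observes $o_k\sim\tilde M_k(x_k)$.

In a contextual bandit, $\mathcal D_k$ consists of the pairs formed by the current context and an arm. In episodic reinforcement learning, actions are policies and observations are trajectories.

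**Corruption level.** Let $c_k=\mathrm{TV}(\tilde M_k,M^*)$. The *strong* level is $\sum_kc_k(x_k)$, and the *weak* level is $\sum_k\max_{x\in\mathcal D_k}c_k(x)$.

**Regret.** The regret is $\sum_{k\le K}\big[\max_{\mathcal D_k}f^{M^*}-f^{M^*}(x_k)\big]$. Let $\mathsf{Reg}(K,C)$ be its minimax expectation over environments whose level is at most $C$. A superscript $s$ marks the strong adversary when needed. Throughout, $K\ge2$, the corruption level satisfies $0<C\le K$, and
$$L=\log(2K|\mathcal M|),\qquad J=\lceil\log_2K\rceil+2 .$$

**Decision-estimation constant.** A set $\mathcal D$ has constant $\Gamma\ge1$ if, for every $N\in\operatorname{conv}\mathcal M$ and $\gamma>0$, some $p\in\mathcal P(\mathcal D)$ satisfies
$$\max_{\mathcal D}f^M-\mathbb E_pf^M\le\gamma\,\mathbb E_p\mathrm{TV}(M,N)^2+\Gamma/\gamma\qquad\text{for all }M\in\mathcal M.\tag{1}$$
If the restrictions of the $f^M$ to $\mathcal D$ lie in a linear space of dimension $d$, then $\Gamma=O(d)$ (Foster et al., 2020, 2021). In particular $\Gamma=O(|\mathcal D|)$.

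**Remark 2.1.** In the model of He et al. (2022), the agent sees $f^*(x_k)+\eta_k+c_k$ with $\sum_k|c_k|\le C$. Suppose $f^*\in[0,1]$ and $|\eta_k|\le1$. Clip this number to $y\in[-1,2]$ and toss a coin of bias $(1+y)/3$. This gives our setting with binary observations, and the strong level is $O(C+\log K)$ with probability $1-1/K$. That suffices for our upper bounds. Sub-Gaussian noise costs a logarithmic factor. An infinite class can be replaced by a $1/K$-net, which adds $O(1)$ to the corruption level.

## 3 Algorithms

### 3.1 Existing Algorithms

CW-OFUL and its nonlinear extensions give each sample one weight. The weight is small whenever *some* pair of plausible models disagrees at the chosen action. The analysis must therefore sum worst-case disagreements, which brings in the eluder dimension.

Algorithms based on (1) need only the cumulative error of an online estimator. With a standard estimator, corruption raises the squared error from $L$ to $L+C$. The regret then becomes $\sqrt{\Gamma K(L+C)}$.

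### 3.2 Our Algorithm

We keep the estimation-based structure and limit the influence of a sample separately for each pair of models.

For $t\ge0$, let $h_t(u)=\max_{|\phi|\le t}(2\phi u-\phi^2)$ be the Huber function. It equals $u^2$ for $|u|\le t$ and $2t|u|-t^2$ otherwise. For laws $P,Q$ on $\mathcal O$, set
$$\chi_t(P,Q)=\sum_o\big(P(o)+Q(o)\big)\,h_t\!\left(\frac{P(o)-Q(o)}{P(o)+Q(o)}\right),$$
with $0/0=0$. For $t\ge1$ this is the triangular discrimination, which we denote by $\chi$.

Given $C,\Lambda>0$, the *evidence* that $p$ collects between $M$ and $N$ is
$$I_{C,\Lambda}(p;M,N)=\frac1\Lambda\max_{t}\ \sum_xp(x)\,\chi_{t(x)}\big(M(x),N(x)\big).\tag{2}$$
The maximum is over clipping levels $t:\mathcal X\to[0,1]$ that satisfy
$$\max_xt(x)\le\Lambda/C\quad\text{(strong)},\qquad\qquad \mathbb E_p\,t\le\Lambda/C\quad\text{(weak)}.$$
Against the weak adversary, rarely played actions may thus have large influence.

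**Lemma 3.1.** Write $I=I_{C,\Lambda}(p;M,N)$.

(a) $I$ is convex in $N$, and concave and continuous in $p$. Also $I_{bC,b\Lambda}=I_{C,\Lambda}/b$ for $b>0$.

(b) $\chi_t\ge2h_t(\mathrm{TV})$. Hence $2\,\mathbb E_ph_{\Lambda/C}(\mathrm{TV}(M,N))\le\Lambda I$ and $\mathbb E_p\mathrm{TV}(M,N)\le\sqrt{\Lambda I}+CI$.

(c) There is a model $M'$ with $\mathbb E_p\chi(M',N)\le\Lambda I$. It satisfies $\mathbb E_p\mathrm{TV}(M,M')\le CI$ in the strong case, and $\max_x\mathrm{TV}(M,M')\le CI$ in the weak case.

Part (c) explains the definition. When the evidence is small, the adversary can pay for part of the difference between $M$ and $N$, and noise hides the rest.

A *script* is a sequence $(\mathcal D_k,N_k)_{k\le K}$ of decision sets and arbitrary reference models. Let $\mathcal H_k$ denote its first $k$ entries. An *exploration rule* maps each $\mathcal H_k$ to some $p_k\in\mathcal P(\mathcal D_k)$.

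**Algorithm 1 (Clipped Tournament).** *Input:* a level $\bar C$ and an exploration rule. Let $\mu_1$ be uniform on $\mathcal M$. For $k=1,\dots,K$:

1. Set $N_k=\sum_M\mu_k(M)M$. Receive $\mathcal D_k$ and obtain $p_k$ from the rule.
2. Draw $x_k\sim p_k$ and observe $o_k$.
3. For each unordered pair $\{M,N\}$ in $\mathcal M$, fix a maximizer $t$ in $I_{\bar C,L}(p_k;M,N)$. With $P=M(x_k)$ and $Q=N(x_k)$, let $\phi$ be $(P-Q)/(P+Q)$ clipped to $[-t(x_k),t(x_k)]$. Set
$$s_k(M,N)=\phi(o_k)-\tfrac12\langle\phi,P+Q\rangle.$$
4. Set $\mu_{k+1}(M)=\mu_k(M)\big(1+\frac1{24}\sum_N\mu_k(N)s_k(M,N)\big)$.

Since $s_k$ is antisymmetric and $|s_k|\le2$, each $\mu_k$ is a positive probability vector.

## 4 Main Results

### 4.1 Known Corruption Level $C$

The first lemma says that the true model accumulates little evidence against the estimates.

**Lemma 4.1.** Let $C_K$ be the realized corruption level. For any exploration rule, with probability at least $1-1/K$,
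$$S:=\sum_{k\le K}I_{\bar C,L}(p_k;M^*,N_k)\le240\,(1+C_K/\bar C).$$

For a script, define the *gap* of an action and the *advantage* of a model by
$$g_k(x)=\max_{\mathcal D_k}f^{N_k}-f^{N_k}(x),\qquad a_k(M)=\Big(\max_{\mathcal D_k}f^M-\max_{\mathcal D_k}f^{N_k}\Big)_+ .$$
Put $g_k(p)=\mathbb E_pg_k$, and fix a *greedy* action $\bar x_k$ with $g_k(\bar x_k)=0$.

**Definition 4.2.** Consider a finitely supported random triple consisting of a script, a model $M\in\mathcal M$, and a time $\tau\le K$. Let
$$\bar I_k(p)=\mathbb E\big[\mathbf 1\{k\le\tau\}\,I_{C,\Lambda}(p;M,N_k)\,\big|\,\mathcal H_k\big].$$
The triple is an *eluding process of value $R>0$* if
$$\Pr\Big(\sum_{k\le\tau}a_k(M)\ge R\Big)\ge\frac12\qquad\text{and}\qquad\sum_{k\le K}\mathbb E\max_{p\in\mathcal P(\mathcal D_k)}\Big\{\bar I_k(p)-\frac{g_k(p)}R\Big\}\le1.\tag{3}$$
The *eluding value* $\mathsf E(C,\Lambda)$ is the supremum of such $R$, or $0$ if there is none.

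In words, a hidden model gains advantage $R$, while a constant amount of evidence about it costs order $R$ in gaps. The definition involves no algorithm and no observations.

**Theorem 4.3.** For every $(\mathcal M,\mathfrak D)$ and for either adversary,
$$\tfrac14\Big[\mathsf E(10^{-5}C,\,10^{-5})-\sqrt K-C\Big]\ \le\ \mathsf{Reg}(K,C)\ \le\ 3\,\mathsf E(10^3C,\,10^3L)+O\big(\sqrt{KL}+C\big).$$
Algorithm 1 attains the upper bound. The lower bound holds even when the decision sets are fixed before play.

When corruption is large, the noise argument drops out. Define $\mathsf E^s(C,0)$ using the evidence $I_{C,0}=4\,\mathbb E_p\mathrm{TV}(M,N)/C$.

**Corollary 4.4.** If $C\ge\sqrt{KL}$, then
$$\tfrac14\mathsf E^s(10^{-5}C,0)-C\ \le\ \mathsf{Reg}^s(K,C)\ \le\ 3\,\mathsf E^s(3000C,0)+O(C).$$

**Remark 4.5.** The gap between $\Lambda\asymp1$ and $\Lambda\asymp L$ is the one already present without corruption (Foster et al., 2023), and we do not close it. It matters that $L$ does not multiply $C$. For linear rewards $L\approx d$, so such a factor would turn $dC$ into $d^2C$.

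**An explicit form for the strong adversary.** Strong evidence is linear in $p$. Write $I(x;M,N)$ for its value at a point mass.

**Definition 4.6.** A *ladder of value $R$* consists of a scale $\Delta\in(0,1]$ and a sequence $(\mathcal D_i,N_i,M_i)_{i\le n}$, where $1\le n\le K\Delta/R$, $\mathcal D_i\in\mathfrak D$ and $M_i\in\mathcal M$. For every $i$ we require
$$a_i(M_i)\ge\Delta\qquad\text{and}\qquad\sum_{j\le i}\ \sum_{x\in\mathcal D_j}\frac{I_{C,\Lambda}(x;M_i,N_j)}{\Delta+n\,g_j(x)}\le\frac1R.\tag{4}$$
Let $\mathsf{Lad}(C,\Lambda)$ be the supremum of such $R$, or $0$ if there is none.

A ladder is an eluder sequence with two changes. Each new model must raise the optimal reward, and its disagreements are discounted by the cost of observing them.

**Theorem 4.7.** Suppose every decision set has at most $A$ actions. With $c=5\cdot10^{-6}$ and $\beta=2000AJ^2$,
$$\tfrac18\mathsf{Lad}(cC,c)-\sqrt K-C\ \le\ \mathsf{Reg}^s(K,C)\ \le\ O\big(J\,\mathsf{Lad}(\beta C,\beta L)+\sqrt{KL}+C\big).$$

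**Remark 4.8.** Consider the following variant of apple tasting (Helmbold et al., 2000). Rewards are binary, and $\mathcal D_i=\{0,i\}$ for $1\le i\le n$. Under $M_0$, action $0$ has mean $1/2$ and the others have mean $1/3$. The model $M_i$ raises the mean of action $i$ to $2/3$.

Take $N_i=M_0$ and $\Delta=1/6$. Since $I\le4\,\mathrm{TV}/C$, this is a ladder of value $\min\{nC/8,\,K/(6n)\}$. With $n=\lceil\sqrt{K/C}\rceil$ we get $\mathsf{Reg}^s=\Omega(\sqrt{CK})$ once $C$ and $K/C$ exceed a constant. Here $\Gamma=O(1)$ and $L=O(\log K)$. So no bound of the form $\mathrm{poly}(\Gamma,L)(\sqrt K+C)$ holds against the strong adversary.

**A bound in familiar terms.** An action $x$ is *$\epsilon$-independent* of a sequence if two models in $\mathcal M$ have $\mathrm{TV}>\epsilon$ at $x$ and $\sum\mathrm{TV}^2\le\epsilon^2$ over the sequence. Let $d_E\ge1$ bound the length of every sequence whose terms are $\epsilon$-independent of their predecessors, for each $\epsilon\ge1/(3K)$. With binary rewards this is the usual eluder dimension.

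**Theorem 4.9.** If (1) holds for every nonempty subset of every decision set, then
$$\mathsf{Reg}^s(K,C)=O\big(\sqrt{\Gamma KL}+d_E(1+C\log K)\big).$$

**Remark 4.10.** For linear rewards, $\Gamma$, $L$ and $d_E$ are all $\tilde O(d)$, and we recover the rate of He et al. (2022). With $A$ arms and any class, the bound is $\tilde O(\sqrt{AKL}+d_EC)$. This removes the eluder dimension from the leading term of Ye et al. (2023).

### 4.2 Unknown Corruption Level $C$

Against the strong adversary, the algorithms above work for every $C\le\bar C$. He et al. (2022) showed that full adaptation is impossible even for linear rewards. Against the weak adversary, a condition on single decision sets suffices. Below, $g$ and $a$ refer to the pair $(\mathcal D,N)$.

**Definition 4.11.** Let $\Gamma,\kappa\ge1$. The class *has $(\Gamma,\kappa)$-designs* if the following holds for every $\mathcal D\in\mathfrak D$, $N\in\operatorname{conv}\mathcal M$ and $\Delta\in(0,1]$. Some $p\in\mathcal P(\mathcal D)$ has $g(p)\le\Delta$ and
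$$\mathbb E_p\chi(M',N)\ge\Delta^2/\Gamma\qquad\text{whenever }M\in\mathcal M,\ \ a(M)\ge\Delta,\ \ \max_{\mathcal D}\mathrm{TV}(M,M')\le\Delta/\kappa .$$

**Theorem 4.12.**

(a) Suppose the class has $(\Gamma,\kappa)$-designs. Then Algorithm 1, without knowing $C$, has expected regret $O(\sqrt{\Gamma KL\log K}+\kappa C)$ against every weak adversary of level $C$.

(b) Suppose that for each $\mathcal D\in\mathfrak D$, horizon $n$ and $\varepsilon>0$, some algorithm has expected regret at most $\sqrt{\Gamma n}+\kappa\varepsilon n$ in the following problem. Every decision set equals $\mathcal D$, and all observations come from one model $M'$ with $\max_{\mathcal D}\mathrm{TV}(M^*,M')\le\varepsilon$. Then the class has $(O(\Gamma),O(\kappa))$-designs.

(c) If (1) holds for every $\mathcal D\in\mathfrak D$, then the class has $(32\Gamma,8\sqrt\Gamma)$-designs.

**Remark 4.13.** Misspecification is weak corruption with $C=\varepsilon n$, and parts (a) and (b) give the converse. Thus, among bounds with a $\tilde O(\sqrt K)$ statistical term, the best coefficient of $C$ is the best coefficient of $\varepsilon n$, up to an absolute constant. Concentrating the corruption in time, hiding its size, and changing the decision sets do not increase its order.

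**Remark 4.14.** Let the mean reward be $\langle\varphi(s,a),\psi^*(s)\rangle$ for context $s$ and arm $a$. Here $\varphi$ is a known feature map into $\mathbb R^d$, and $\psi^*$ lies in an arbitrary class. Parts (a) and (c) give regret $\tilde O(\sqrt{dKL})+O(\sqrt d\,C)$, whatever the eluder dimension. The corresponding term in Foster et al. (2020) is $\sqrt{dK\sum_k\max_xc_k(x)^2}$, which can be as large as $\sqrt{dKC}$.

## 5 Conclusion and Future Work

We characterized corrupted minimax regret for arbitrary finite model classes with adversarial decision sets. Strong corruption is governed by a gap-weighted eluder structure. For $\sqrt K$-learnable classes, weak corruption is governed by misspecification on a single decision set. It remains open to remove the statistical gap in $\Lambda$, and to implement the tournament with a regression oracle.

## Appendix A. Overview of Key Proof Techniques

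The conditional expected regret of round $k$ is at most $a_k(M^*)+g_k(p_k)+\mathbb E_{p_k}\mathrm{TV}(M^*,N_k)$. By Lemma 3.1(b) and Cauchy–Schwarz, the sum over rounds is at most
$$\sum_ka_k(M^*)+\sum_kg_k(p_k)+\sqrt{KLS}+\bar CS.\tag{5}$$
The failure event of Lemma 4.1 adds at most $1$ to the expected regret. All upper bounds are therefore argued on its complement. When $\bar C=C$, we have $S\le480$ there.

Both sums in (5) depend only on the script, the rule and $M^*$. Moreover, on a given script the advantage does not depend on the rule. Exploration is thus an online covering problem: spend little in gaps, and collect evidence against each model before its advantage grows large. This problem is convex, and eluding processes are its dual certificates. Lemma 3.1(c) turns each certificate into an attack.

## Appendix B. Proof of Theorem 4.3

We use two lemmas, proved in Appendix F.

**Lemma B.1.** Let $R\ge1$ and $R>\mathsf E(C,\Lambda)$. There is an exploration rule such that, on every script, $\sum_kg_k(p_k)\le2R$, and for all $M\in\mathcal M$ and $\tau$,
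$$\sum_{k\le\tau}a_k(M)\ge R\quad\Longrightarrow\quad\sum_{k\le\tau}I_{C,\Lambda}(p_k;M,N_k)\ge\tfrac12.$$

For the second lemma, fix an algorithm, a number $R\ge1$ and a script. In the *reference run*, the algorithm sees the sets $\mathcal D_k$ and observations $o_k\sim N_k(x_k)$. Let $\sigma$ be the first round at which $\sum_{j\le\sigma}g_j(x_j)\ge R$, or the last round if there is none.

Let $q_k$ be the law, in the reference run, of the action that equals $x_k$ if $k\le\sigma$ and $\bar x_k$ otherwise. Let $p_k$ be the equal mixture of $q_k$ and the point mass at $\bar x_k$. Then $p_k$ depends only on $\mathcal H_k$, and
$$\sum_kg_k(p_k)\le(R+1)/2\le R.\tag{6}$$

**Lemma B.2.** Suppose $\sum_{k\le\tau}a_k(M)\ge R$, and let the models $M'_k$ satisfy
$$\sum_{k\le\tau}\mathbb E_{p_k}\chi(M'_k,N_k)\le\frac1{400},\qquad\sum_{k\le\tau}\mathbb E_{p_k}\mathrm{TV}(M,N_k)\le\frac R{100},\qquad\sum_{k\le\tau}\mathbb E_{p_k}\mathrm{TV}(M,M_k')\le B.$$
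Run the algorithm with $M^*=M$ and $o_k\sim M'_k(x_k)$ for $k\le\tau$. With probability at least $1/2$, the first $\min\{\tau,\sigma\}$ rounds have regret at least $R/2$ and strong corruption at most $20B$.

*Upper bound.* Run Algorithm 1 with $\bar C=C$. Use the rule of Lemma B.1 for the parameters $(10^3C,10^3L)$ and $R=\mathsf E(10^3C,10^3L)+1$. With these parameters, the total evidence against $M^*$ is $S/10^3<1/2$. Hence $\sum_ka_k(M^*)<R$, and (5) is at most $3R+O(\sqrt{KL}+C)$.

*Lower bound.* Put $\epsilon=10^{-5}$. We may assume there is an eluding process for $(\epsilon C,\epsilon)$ of value $R\ge\sqrt K+C$. Fix any algorithm and define $p_k$ from its reference run. By (3) and (6),
$$\mathbb E\sum_{k\le\tau}I(p_k;M,N_k)=\mathbb E\sum_k\bar I_k(p_k)\le2.$$
This sum exceeds $8$ with probability at most $1/4$. So some realization has $\sum_{k\le\tau}a_k(M)\ge R$ and $\sum_{k\le\tau}I\le8$. Fix it.

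Take $M_k'$ from Lemma 3.1(c). Then $\sum_{k\le\tau}\mathbb E_{p_k}\chi(M_k',N_k)\le8\epsilon$. Lemma 3.1(b) gives
$$\sum_{k\le\tau}\mathbb E_{p_k}\mathrm{TV}(M,N_k)\le\sqrt{8\epsilon K}+8\epsilon C\le R/100.$$
So Lemma B.2 applies with $B=8\epsilon C$.

The environment takes $M^*=M$, presents the sets of the script, and uses $M_k'$ through round $\tau$ and $M$ afterwards. In the weak case its level is at most $8\epsilon C$. In the strong case it leaves uncorrupted any action that would take it over budget. Since $20B\le C$, this does not affect the event of Lemma B.2. Regret is nonnegative in every round, so the expected regret is at least $R/4$. ∎

*Proof of Corollary 4.4.* From $2t|u|-t^2\le h_t(u)\le2t|u|$ we get
$$I_{C,0}-2\Lambda/C^2\le I_{C,\Lambda}\le I_{C,0}.$$
The second inequality gives $\mathsf E^s(C,0)\le\mathsf E^s(C,\Lambda)$. If $C^2\ge K\Lambda$, the first gives $I_{3C,0}\le(I_{C,\Lambda}+2/K)/3$. Then (3) for $(C,\Lambda)$ implies (3) for $(3C,0)$, so $\mathsf E^s(C,\Lambda)\le\mathsf E^s(3C,0)$. Substitute both comparisons into Theorem 4.3. ∎

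## Appendix C. Proof of Theorem 4.7

*Lower bound.* We show that a ladder of value $R\ge1$ for $(C,\Lambda)$ gives $\mathsf E^s(2C,2\Lambda)\ge R/2$. Theorem 4.3 then gives the claim.

Sum (4) over $i$. It follows that $m\ge n/2$ indices $j$ satisfy
$$\sum_{i\ge j}I_{C,\Lambda}(x;M_i,N_j)\le\frac{2(\Delta+ng_j(x))}{R}\qquad\text{for all }x\in\mathcal D_j.$$
Form a script by listing these $(\mathcal D_j,N_j)$ in order, each repeated $b=\lfloor R/\Delta\rfloor$ times. This uses $mb\le K$ rounds, and we pad the rest arbitrarily.

Choose a retained index $i$ uniformly. Let $M=M_i$, and let $\tau$ be the end of its block. The advantage is at least $b\Delta\ge R/2$. With parameters $(2C,2\Lambda)$, each of the first $mb$ rounds has
$$\bar I_k(p)\le\frac{\Delta}{mR}+\frac{g_k(p)}{R/2},$$
and the padding has $\bar I_k=0$. Since $mb\cdot\Delta/(mR)\le1$, (3) holds with value $R/2$.

*Upper bound.* Let $I=I_{\beta C,\beta L}$ and $R=\mathsf{Lad}(\beta C,\beta L)+1$. Consider the scales $\Delta=2^sR/K\le1$ for $s\ge0$. At scale $s$, put $q=\Delta/R$ and consider the levels $n=1,2,4,\dots,2^{s+1}$. There are at most $J$ scales, each with at most $J$ levels. On $\mathcal D_k$ define the inverse gap weights (Abe and Long, 1999)
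$$w_k^n(x)=\frac{\Delta}{A(\Delta+ng_k(x))},\qquad \ell_k^n(M)=\sum_xw^n_k(x)I(x;M,N_k).$$
The measure $w_k^n$ has mass at most $1$, and $\sum_xw_k^n(x)g_k(x)\le\Delta/n$.

At each scale, run the following auxiliary experiment on the script. Mark each round independently with probability $q$. The top level accepts every marked round. A level $n\le2^s$ accepts a marked round $k$ if some $M\in\mathcal M$ with $a_k(M)\ge\Delta$ satisfies
$$\ell^n_k(M)+\sum_{j<k\text{ accepted by level }n}\ell_j^n(M)\le q/A.\tag{7}$$
Such a level accepts fewer than $n$ rounds, because $n$ accepted rounds would form a ladder of value $R$. In particular, level $1$ accepts none. The top level accepts $2^s$ rounds in expectation.

Let $\pi^n_k$ be the probability that level $n$ accepts round $k$, given that $k$ is marked. It depends only on $\mathcal H_k$. Our rule plays $J^{-2}\sum_{s,n}\pi_k^nw_k^n$ and puts the remaining mass on $\bar x_k$.

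For each level, $q\sum_k\pi^n_k\le n$. So each pair $(s,n)$ contributes at most $J^{-2}\Delta/q=R/J^2$ to the total gap, and $\sum_kg_k(p_k)\le R$.

Now fix a script, and suppose $a_k(M)\ge\Delta$ in at least $1/q$ rounds. With probability at least $1/2$, one such round $k$ is marked. Then some level $n$ rejects $k$ while level $2n$ accepts it. So (7) fails for $M$ at level $n$, and also $\ell_k^{2n}\ge\ell_k^n/2$. The sum of $\ell_j^{n'}(M)$ over all accepted pairs $(j,n')$ is therefore at least $q/(2A)$. Taking expectations and dividing by $qJ^2$,
$$\sum_kI(p_k;M,N_k)\ge\frac1{4AJ^2}.$$

Run Algorithm 1 with this rule and $\bar C=C$. For $M^*$, the left side is at most $480/\beta<1/(4AJ^2)$. So at each scale, fewer than $R/\Delta$ rounds have $a_k(M^*)\ge\Delta$. Hence $\sum_ka_k(M^*)\le R+2JR$, and (5) completes the proof. ∎

## Appendix D. Proof of Theorem 4.9

Take $\bar C=C$ and $t=L/C\ge1/K$. Let $\delta_k^M=\mathrm{TV}(M,N_k)$ and $\delta_k^*=\delta_k^{M^*}$. Call $M$ *plausible* in round $k$ if
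$$\sum_{j<k}\mathbb E_{p_j}h_t(\delta_j^M)\le240L.$$
By Lemmas 3.1(b) and 4.1, $M^*$ satisfies this bound over all $K$ rounds.

The rule looks for a plausible $M$ and an $x\in\mathcal D_k$ with $\delta_k^M(x)\ge\max\{t,g_k(x)/2\}$. If such pairs exist, it takes one with the largest value $u_k=\delta^M_k(x)$ and plays $x$. We call this a *probe*. Otherwise it plays the distribution in (1) for $\mathcal D_k'=\{x\in\mathcal D_k:g_k(x)\le2t\}$, with $\gamma=\sqrt{\Gamma K/L}$.

*Rounds without a probe.* Here $\delta_k^*<\max\{t,g_k/2\}$ on $\mathcal D_k$. An optimal action $x^*$ has $g_k(x^*)\le\delta_k^*(x^*)+\delta_k^*(\bar x_k)$, which forces $x^*\in\mathcal D'_k$. On $\mathcal D'_k$ we have $\delta_k^*\le t$, so $h_t(\delta_k^*)=(\delta_k^*)^2$. By (1), these rounds cost at most $240\gamma L+\Gamma K/\gamma=O(\sqrt{\Gamma KL})$.

*Probes.* Here $\delta^*_k\le\max\{u_k,g_k/2\}$ on $\mathcal D_k$, and $g_k(x_k)\le2u_k$. The optimal reward is thus at most $\max_{\mathcal D_k} f^{N_k}+u_k$. The reward of $x_k$ is at least $\max_{\mathcal D_k} f^{N_k}-3u_k$. So the regret is at most $4u_k$.

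Fix $u=2^jt\le1$, and consider the probes with $u_k\in[u,2u)$. Since $h_t(u/2)\ge tu/4$, at most $960C/u$ of them have $\delta_k^*(x_k)>u/2$.

For each remaining probe, its model $M$ is at distance at least $u/2$ from $M^*$ at $x_k$. Since $h_t(v+v')\le2h_t(v)+2h_t(v')$, the sum of $h_t(\mathrm{TV}(M,M^*))$ over earlier probes is at most $960L$.

Place each remaining probe, in order, in the first bucket of which it is $(u/3)$-independent. Every bucket then has at most $d_E$ elements. A bucket that is passed over has $\sum\mathrm{TV}(M,M^*)^2>u^2/9$. The function $v\mapsto h_t(\sqrt v)$ is concave and vanishes at $0$, so it is subadditive. That bucket therefore has
$$\sum h_t(\mathrm{TV}(M,M^*))\ge h_t(u/3)\ge tu/9.$$
So at most $1+8640C/u$ buckets are used, and the probes at scale $u$ cost $O(d_E(u+C))$. Summing over $j$ finishes the proof. ∎

## Appendix E. Proof of Theorem 4.12

(a) Let $\epsilon=\sqrt{\Gamma L/(KJ)}$. If $\epsilon>1$, the bound is trivial. Otherwise set $\bar C=\Gamma L/(\kappa\epsilon)$. There are at most $J$ scales $\Delta_j=2^j\epsilon\le1$ with $j\ge0$. The rule plays the design for $(\mathcal D_k,N_k,\Delta_j)$ with probability $2^{-j-1}$, and $\bar x_k$ with the remaining probability. Thus $g_k(p_k)\le J\epsilon$.

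Write $I_k=I_{\bar C,L}(p_k;M^*,N_k)$, and suppose $\Delta_j\le a_k(M^*)<2\Delta_j$. Take $M'$ from Lemma 3.1(c). Either $\bar CI_k>\Delta_j/\kappa$, or the design applies to $M'$ and gives
$$LI_k\ge2^{-j-1}\Delta_j^2/\Gamma=\epsilon\Delta_j/(2\Gamma).$$
In both cases $\Delta_j\le2\kappa\bar CI_k$. Hence $a_k(M^*)\le\epsilon+4\kappa\bar CI_k$ in every round.

Also $\sqrt{KLS}\le K\epsilon+LS/\epsilon\le K\epsilon+\kappa\bar CS$. So (5) is $O(KJ\epsilon+\kappa\bar CS)$. By Lemma 4.1, this is
$$O(KJ\epsilon+\Gamma L/\epsilon+\kappa C)=O(\sqrt{\Gamma KLJ}+\kappa C).$$

(b) Fix $\mathcal D,N,\Delta$. Put $n=\lceil400\Gamma/\Delta^2\rceil$, $R=n\Delta$ and $\varepsilon=\Delta/(200\kappa)$. The assumed algorithm has expected regret at most $R/20+R/200<R/4$.

Define $p_k$ from its reference run on the constant script $(\mathcal D,N)$ of length $n$, and let $p=\frac1n\sum_kp_k$. By (6), $g(p)\le\Delta$.

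Suppose $a(M)\ge\Delta$, $\max_{\mathcal D}\mathrm{TV}(M,M')\le\varepsilon$ and $\mathbb E_p\chi(M',N)\le1/(400n)$. Since $\chi\ge2\,\mathrm{TV}^2$,
$$\mathbb E_p\mathrm{TV}(M,N)\le\varepsilon+(800n)^{-1/2}\le\Delta/100.$$
Lemma B.2 with $\tau=n$ and $M_k'=M'$ then gives expected regret at least $R/4$, a contradiction. So $p$ is a $(400\cdot401\,\Gamma,\,200\kappa)$-design.

(c) Take $p$ from (1) with $\gamma=4\Gamma/\Delta$. Let $a(M)\ge\Delta$ and $v^2=\mathbb E_p\mathrm{TV}(M,N)^2$. The left side of (1) is at least $\Delta+g(p)-v$, and $v\le\gamma v^2+\Delta/16$. It follows that
$$v^2\ge\frac{\Delta(\Delta+g(p))}{16\Gamma}.$$
If $\max_{\mathcal D}\mathrm{TV}(M,M')\le\Delta/(8\sqrt\Gamma)\le v/2$, the triangle inequality gives $\mathbb E_p\chi(M',N)\ge v^2/2$. Play $p$ with probability $\Delta/(\Delta+g(p))$, and the greedy action otherwise. This mixture has gap at most $\Delta$ and expected $\chi$ at least $\Delta^2/(32\Gamma)$. ∎

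## Appendix F. Proofs of the Lemmas

### F.1 Proof of Lemma 3.1

For laws $P,Q$, let $u=(P-Q)/(P+Q)$ and $e_t=\sum_o(|P-Q|-t(P+Q))_+$. The function $e_t$ is continuous and nonincreasing in $t$, with $e_1=0$ and $\partial_t\chi_t=2e_t$. So $\chi_t$ is concave in $t$, and
$$\chi_t\ge2te_t.\tag{8}$$

(a) We have $\chi_t(P,Q)=\max_{\|\phi\|_\infty\le t}\{2\langle\phi,P-Q\rangle-\langle\phi^2,P+Q\rangle\}$, which gives convexity in $N$.

Strong evidence is linear in $p$. For weak evidence, substitute $z(x)=p(x)t(x)$. The function $\sum_xp(x)\chi_{z(x)/p(x)}$ is jointly concave and continuous, where terms with $p(x)=0$ are zero. It is maximized over the fixed compact convex set $\{z\ge0:\sum_xz(x)\le\Lambda/C\}$. Levels above $1$ may be allowed here, since they do not change $\chi_t$. This gives concavity and continuity in $p$. The scaling identity is immediate from (2).

(b) Under the law $(P+Q)/2$, the mean of $|u|$ is $\mathrm{TV}(P,Q)$. Jensen's inequality gives $\chi_t\ge2h_t(\mathrm{TV})$. The constant level $\min\{1,\Lambda/C\}$ is feasible in both cases, which gives the second claim. The third follows from Jensen's inequality and $h_t(v)\ge\min\{v^2,tv\}$.

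(c) Fix $P,Q,t$. Move each $P(o)$ toward $Q(o)$ by $(|P-Q|-t(P+Q))_+$. If the mass added differs from the mass removed, keep moving the smaller side toward $Q$ until they agree. This is possible because $\sum(P-Q)_+=\sum(Q-P)_+$.

The resulting law $P'$ has $\mathrm{TV}(P,P')\le e_t$. It lies pointwise between $P$ and $Q$, so $|P'-Q|/(P'+Q)\le|u|$. It also satisfies $|P'-Q|\le\min\{|u|,t\}(P+Q)$. Therefore
$$\chi(P',Q)\le\sum_o(P+Q)\,|u|\min\{|u|,t\}\le\chi_t(P,Q).$$
Apply this construction at each $x$ in the support of $p$, with a level $t(x)$ chosen below. Put $M'(x)=M(x)$ elsewhere.

In the strong case, take $t=\min\{1,\Lambda/C\}$. If $t=1$, then $e_t=0$. Otherwise (8) gives $\mathbb E_pe_t\le CI/2$.

In the weak case with $I=0$, the two models agree on the support of $p$, and $M'=M$ works. If $I>0$, let $t(x)$ be the least level at which $e_t\le CI$. It remains to show that this $t$ is feasible in (2). If not, scale it down to $t'$ with $\mathbb E_pt'=\Lambda/C$. Wherever $t'>0$ we have $e_{t'}>CI$. Then (8) gives $\mathbb E_p\chi_{t'}\ge2\Lambda I$, contradicting the definition of $I$. ∎

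### F.2 Proof of Lemma 4.1

Condition on the past, on the environment's choices in round $k$, and on $x_k=x$. Fix $N\in\mathcal M$. Let $P=M^*(x)$, $Q=N(x)$ and $c=c_k(x)$, and let $t\le1$ and $\phi$ be as in Algorithm 1. Put $W=\langle\phi,P-Q\rangle$. Then $\langle\phi^2,P+Q\rangle\le W$ and $\chi_t\le2W$.

The law of $o_k$ is within $c$ of $P$ in total variation. So $s=s_k(M^*,N)$ satisfies
$$\mathbb Es\ge W/2-2tc,\qquad \mathbb Es^2\le2\,\mathbb E\phi(o_k)^2+\langle\phi^2,P+Q\rangle\le3W+2tc.$$
For $y\ge-1/2$ we have $1/(1+y)\le1-y+2y^2$. With Jensen's inequality over $N\sim\mu_k$, this gives
$$\mathbb E\,\frac{\mu_k(M^*)}{\mu_{k+1}(M^*)}\le1+\mathbb E_{N\sim\mu_k}\Big[-\frac{W}{96}+\frac{13\,tc}{144}\Big]\le1+\mathbb E_{N\sim\mu_k}\Big[-\frac{\chi_t}{192}+\frac{tc}{10}\Big].$$

Now average over $x\sim p_k$ and use the convexity in Lemma 3.1(a). The result is at most $\exp(-LI_k/192+b_k/10)$, where $I_k=I_{\bar C,L}(p_k;M^*,N_k)$ and
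$$b_k=\min\{1,L/\bar C\}\,\mathbb E_{p_k}c_k\quad\text{(strong)},\qquad b_k=(L/\bar C)\max_{\mathcal D_k}c_k\quad\text{(weak)}.$$
Thus $\mu_{k+1}(M^*)^{-1}\exp\sum_{j\le k}(LI_j/192-b_j/10)$ is a supermartingale that starts at $|\mathcal M|$. By Markov's inequality, with probability at least $1-1/(2K)$,
$$LS/192\le L+\sum_kb_k/10.$$

In the weak case, $\sum_kb_k=LC_K/\bar C$. In the strong case, use $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. It gives $\sum_k\mathbb E_{p_k}c_k\le2C_K+2L$ with probability at least $1-1/(2K)$. Then $\sum_kb_k\le2L(1+C_K/\bar C)$. Either bound proves the lemma. ∎

### F.3 Proof of Lemma B.1

Let $\Pi$ be the set of rules whose total gap is at most $2R$ on every script. It is a nonempty closed convex subset of a product of simplices, so it is compact.

For a triple $\omega=(\text{script},M,\tau)$ with $\sum_{k\le\tau}a_k(M)\ge R$, let $F_\omega=\sum_{k\le\tau}I(p_k;M,N_k)$. By Lemma 3.1(a), this is a concave continuous function on $\Pi$.

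Suppose no rule in $\Pi$ has $F_\omega\ge1/2$ for all such $\omega$. By compactness, the same is true for some finite set of triples. Sion's minimax theorem then gives a distribution on that set with $\mathbb EF_\omega<1/2$ for every rule in $\Pi$.

For this distribution, let $p_k$ maximize $\bar I_k(p)-g_k(p)/R$. Comparison with the greedy action shows that $g_k(p_k)\le R\,\bar I_k(p_k)$. Let $\sigma$ be the first round at which $\sum_{k\le\sigma}g_k(p_k)\ge R$, or $K$ if there is none.

Consider the rule that plays $p_k$ through round $\sigma$, and plays greedily afterwards and off the support. Its total gap is at most $R+1$, so it lies in $\Pi$. Therefore
$$\frac1R\,\mathbb E\sum_{k\le\sigma}g_k(p_k)\le\mathbb E\sum_{k\le\sigma}\bar I_k(p_k)<\frac12.\tag{9}$$

Replace $\tau$ by $\min\{\tau,\sigma\}$. By (9), $\Pr(\sigma<K)<1/2$, so the first condition in (3) holds. The event $\{k\le\sigma\}$ is determined by $\mathcal H_k$, so the new conditional evidence is $\mathbf 1\{k\le\sigma\}\bar I_k$. By (9), the second condition holds too. We have built an eluding process of value $R>\mathsf E(C,\Lambda)$, a contradiction. ∎

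### F.4 Proof of Lemma B.2

Let $\rho=\min\{\tau,\sigma\}$ and $\delta_k=\mathrm{TV}(M,N_k)$. Let $\mathcal G$ be the event that
$$\sum_{k\le\rho}\big[\delta_k(x_k)+\delta_k(\bar x_k)\big]\le\frac R2,\qquad\sum_{k\le\rho}\mathrm{TV}(M,M'_k)(x_k)\le20B,\qquad\sum_{k\le\rho}\chi(M_k',N_k)(x_k)\le\frac1{16}.$$
In the reference run, these three sums have means at most $R/50$, $2B$ and $1/200$. By Markov's inequality, $\mathcal G$ has probability at least $1-0.04-0.1-0.08=0.78$.

The regret of round $k$ under $M$ is at least $a_k(M)-\delta_k(x_k)$. It is also at least $g_k(x_k)-\delta_k(x_k)-\delta_k(\bar x_k)$. Sum the first bound if $\rho=\tau$, and the second if $\sigma<\tau$. On $\mathcal G$, the regret through round $\rho$ is then at least $R/2$.

It remains to change measure. Consider a hybrid run that uses $M_k'$ as long as $k\le\rho$ and $\sum_{j\le k}\chi(M_j',N_j)(x_j)\le1/16$, and uses $N_k$ otherwise. Any two laws satisfy $\sum_o\sqrt{PQ}\ge1-\chi(P,Q)/2$. By backward induction over rounds, the transcript laws of the hybrid and reference runs have Hellinger affinity at least $1-1/32$. Their total variation distance is thus at most $\sqrt{1-(31/32)^2}\le1/4$.

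So $\mathcal G$ has probability at least $0.53$ in the hybrid run. This event is determined by the first $\rho$ rounds, and on it the hybrid run uses $M'_k$ in all of those rounds. It therefore has the same probability in the run described in the lemma. ∎
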